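# The solutions of the moment equations of the fractional Ornstein–Uhlenbeck model come in pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the fractional Ornstein–Uhlenbeck process be observed with a fixed step $h$. Haress and Hu estimate $(\theta,H,\sigma)$ by matching the autocovariances at lags $0,h,2h$, and prove consistency assuming that these equations have a unique solution. We count the solutions. For every sample size their number is almost surely even. If the normalized moments satisfy $y_1^2<y_2<y_1$, there are exactly two, one with $H<1/2$ and one with $H>1/2$. Every model with $H\ge1/2$ shares its three moments with exactly one other model, except on a critical curve $\theta h=\tau(2H)$, which passes through the classical Ornstein–Uhlenbeck process at $\theta h\approx0.82$. On this curve, for $H<3/4$, the estimator fails to exist with probability tending to $1/2$, and otherwise has error of order $n^{-1/4}$.

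## 1. Introduction

Consider the Langevin equation
$$dX_t=-\theta X_t\,dt+\sigma\,dB^H_t,\qquad X_0=0,$$
where $B^H$ is a fractional Brownian motion and $\vartheta=(\theta,H,\sigma)\in\Theta=(0,\infty)\times(0,1)\times(0,\infty)$. Let $Y$ be the stationary solution, so that $X_t=Y_t-e^{-\theta t}Y_0$. Fix $h>0$ and put
$$f(\vartheta)=\big(\mathbb EY_0^2,\ \mathbb EY_0Y_h,\ \mathbb EY_0Y_{2h}\big).$$
Haress and Hu [5] estimate $\vartheta$ by solving
$$f(\tilde\vartheta_n)=\Upsilon_n:=\frac1n\sum_{i=1}^n\big(X_{ih}^2,\ X_{ih}X_{ih+h},\ X_{2ih}X_{2ih+2h}\big).\tag{1.1}$$
We ask how many solutions this system has. The closest earlier results are local, or concern fewer parameters.

1. The consistency theorem of [5] assumes that the solution is unique. The Jacobian of $f$ is examined there through plots, which suggest a constant sign for $0.3<H<3/4$.
2. Barboza and Viens [1] assume injectivity of the same map. They verify it locally, under restrictions on the step and the drift.
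3. Haress and Richard [6, Proposition 2.11] prove identifiability on compact sets, for small $h$, when one of the three parameters is known.
4. In a discrete-time fractional model, Shi and Yu [11] show that rough and long-memory specifications can be hard to tell apart.

Call $\vartheta'\ne\vartheta$ a *twin* of $\vartheta$ if $f(\vartheta')=f(\vartheta)$. Twins give the same law to any three consecutive observations of $Y$. Call $\vartheta$ *regular* if the Jacobian of $f$ is nonzero there, and *critical* otherwise.

We show that every regular parameter has a twin, and that almost surely (1.1) does not have a unique solution in $\Theta$. Our main result, Theorem 3.4, is an exact count. It covers every model with $H\ge1/2$ and every model whose lag-one correlation is at least $0.45$. In this range a regular parameter has exactly one twin and a critical parameter has none. In particular, a rough model sampled finely enough has exactly one twin, and that twin has long memory. For coarsely sampled rough models outside this range we prove only that the number of solutions is even.

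The exact count depends on the choice of lags: with lags $0,h,Nh$ and $N$ large there can be four solutions (Remark 3.6). Its proof therefore needs quantitative estimates besides the classical counting of zeros by Rolle's theorem [7], a method used for another identifiability problem in [2].

Section 2 collects formulas for the correlation function. Section 3 counts the solutions, and Section 4 gives their limiting behaviour. Appendix A contains the estimates, Appendix B determines the sign of the Jacobian, and Appendix C lists the values of explicit series that the proofs use.

## 2. Preliminaries

Put $\alpha=2H$ and $x=\theta h$. By the spectral formula of [3], $\mathbb EY_0Y_t=v\rho_\alpha(\theta t)$, where $v=\sigma^2H\Gamma(2H)\theta^{-2H}$ and
$$\rho_\alpha(u)=\int_{\mathbb R}\cos(ue^\ell)q_\alpha(\ell)\,d\ell,\qquad q_\alpha(\ell)=\frac{\sin(\pi\alpha/2)}{\pi}\,\frac{e^{(1-\alpha)\ell}}{\cosh\ell}.\tag{2.1}$$
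The map $\vartheta\mapsto(x,\alpha,v)$ is a diffeomorphism. Hence solving $f(\vartheta)=v\,(1,y_1,y_2)$ is the same as solving
$$F(x,\alpha):=\big(\rho_\alpha(x),\rho_\alpha(2x)\big)=(y_1,y_2),\qquad x>0,\quad 0<\alpha<2,\tag{2.2}$$
and the critical points of $f$ and $F$ correspond. We write $\psi=\Gamma'/\Gamma$, $\gamma=-\psi(1)$, $\mathcal L=1-\partial_u^2$, and often drop the index $\alpha$.

The Laplace transform of $\rho_\alpha$ is $(z-z^{1-\alpha})/(z^2-1)$. Therefore
$$\rho_\alpha(u)=\cosh u-S_\alpha(u),\qquad S_\alpha(u)=\sum_{i\ge0}\frac{u^{\alpha+2i}}{\Gamma(\alpha+2i+1)}.\tag{2.3}$$
This defines $\rho_\alpha$ analytically for all real $\alpha$, and gives
$$\mathcal L\rho_\alpha=p:=\frac{u^{\alpha-2}}{\Gamma(\alpha-1)},\qquad -\rho_\alpha'=e^{-u}-\rho_{\alpha-1}.\tag{2.4}$$
Let $G(u,w)=e^{-\max(u,w)}\sinh\min(u,w)$. For $0<\alpha<2$, the bounded solution of $\mathcal L\rho=p$ with $\rho(0)=1$ is
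$$\rho_\alpha(u)=e^{-u}+\int_0^\infty G(u,w)p(w)\,dw=e^{-u}-\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{e^{-uy}-e^{-u}}{1-y^2}\,y^{1-\alpha}dy.\tag{2.5}$$
The second form follows by writing $w^{\alpha-2}$ as a Laplace transform.

For $a>-2$ define
$$j_a(u)=\int_1^\infty e^{-u(z-1)}z^{a-2}dz,\qquad c_a(u)=\sum_{i\ge1}\frac{u^{2i}}{(2i+1)!\,(2i+a)}+\frac{\sinh u}{u}\,j_a(u).$$
The function $c_a(u)$ is convex in $a$ and convex in $u$. For $a>0$,
$$e^u\int_0^\infty G(u,w)w^{a-2}dw=u^a\Big(\frac1a+c_a(u)\Big)=\int_0^uw^{a-1}e^wj_a(w)\,dw.\tag{2.6}$$
By (2.5) and analytic continuation,
$$e^u\rho_a(u)=1-(1-a)\frac{u^a}{\Gamma(a+1)}\big(1+ac_a(u)\big),\qquad -2<a<2.\tag{2.7}$$

The Jacobian of $F$ is governed by
$$P=\partial_\alpha\rho,\qquad M=-u\rho',\qquad k=P/M.$$

**Lemma 2.1.** *For $\alpha\ge1$, $\rho$ is positive. For $\alpha<1$, it has one zero $z_\alpha$ and is negative beyond it. In both cases $M(u)>0$ and $P(u)>0$ whenever $u>0$ and $\rho(u)\ge0$.*

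*Proof.* For $\alpha\ge1$, the signs of $\rho$ and $M$ follow from (2.4) and (2.5). For $\alpha<1$, (2.6) and (2.7) show that $e^u\rho$ has negative derivative and tends to $-\infty$.

It remains to treat $P$. With $y=e^\ell$,
$$\int_0^\infty\frac{q(\ell-\log w)-q(\ell)}{1-w^2}\,w^{1-\alpha}dw=q(\ell)\int_0^\infty\Big(\frac{w}{w^2+y^2}+\frac{w-w^{1-\alpha}}{1-w^2}\Big)dw=(C_\alpha-\ell)q(\ell).$$
The first integrand is absolutely integrable in $(w,\ell)$, so the right side has integral zero. It therefore equals $\partial_\alpha q$, which has the same form and also has integral zero. Thus
$$P(u)=\int_0^\infty\frac{\rho(uw)-\rho(u)}{1-w^2}\,w^{1-\alpha}dw,$$
and the integrand is positive when $\rho(u)\ge0$. ∎

**Lemma 2.2.** *Let $\Delta=\{(y,y):0\le y\le1\}$. The image of $F$ misses $\Delta$, and $\operatorname{dist}(F(x,\alpha),\Delta)\to0$ as $(x,\alpha)$ leaves compact sets.*

*Proof.* The first claim follows from Lemma 2.1. Since $q$ is unimodal, $\|q'\|_1\le\frac4\pi\sin(\pi\alpha/2)$. By (2.1), $|\rho(x)-\rho(2x)|\le\|q'\|_1\log2$. Dropping the region $ue^\ell<1$ and integrating by parts gives $\rho\ge-C\|q'\|_1$. This handles $\alpha\to0$ and $\alpha\to2$, uniformly in $x$.

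For $\alpha$ in a compact set, the $q_\alpha$ form a compact subset of $L^1$. So $F\to(1,1)$ as $x\to0$ and, by the Riemann–Lebesgue lemma, $F\to(0,0)$ as $x\to\infty$, uniformly. ∎

Let $Z(\varphi)$ be the number of zeros of $\varphi$ in $(0,\infty)$. Zeros are always counted with multiplicity.

**Lemma 2.3.** *If $\varphi$ is analytic on $(0,\infty)$ and $e^{-u}\varphi\to0$ at infinity, then $Z(\varphi)\le Z(\mathcal L\varphi)+1$. If also $\varphi(0+)=0$, then $Z(\varphi)\le Z(\mathcal L\varphi)$.*

*Proof.* Apply Rolle's theorem to $e^{-u}\varphi$, counting its zero at infinity, and then to $e^u(\varphi'-\varphi)$. ∎

We also use Chebyshev's inequality: two functions of one random variable that are monotone in the same direction have nonnegative covariance.

## 3. The number of solutions

Let $N_n$ be the number of solutions of (1.1) in $\Theta$.

**Theorem 3.1.** *Every regular parameter has a twin. For every true parameter and every $n\ge1$, $N_n$ is almost surely finite and even.*

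*Proof.* Let $y$ be a regular value of $F$. If $y\in\Delta$, it has no preimage. Otherwise join $y$ to a point outside $[-1,1]^2$ by a path avoiding $\Delta$. By Lemma 2.2, the preimage of this path lies in the interior of a compact rectangle. The Brouwer degree of $F$ on that rectangle is constant along the path [8], and is zero at its far end. So $y$ has a finite and even number of preimages. A regular point without a twin would give a regular value with one preimage, which proves the first claim.

The Gaussian vector $(X_h,\dots,X_{(2n+2)h})$ is nondegenerate. The Jacobian matrix of $n\Upsilon_n$ with respect to $(X_h,X_{(n+1)h},X_{(2n+2)h})$ is triangular, with determinant $2X_hX_{nh}X_{2nh}$. Hence $\Upsilon_n$ has a density. By Sard's theorem it is almost surely a regular value of $f$. ∎

The exact count rests on two propositions, proved in Appendix B. Where $\rho_\alpha(2x)>0$, put
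$$D(x,\alpha)=\log\frac{k(2x)}{k(x)}.$$
There the Jacobian of $F$ has the sign of $-D$.

**Proposition 3.2.** *For each $\alpha\in[1,2)$ there is $\tau(\alpha)>0$ such that $D(x,\alpha)$ has the sign of $x-\tau(\alpha)$. Both partial derivatives of $D$ are positive at $(\tau(\alpha),\alpha)$. The function $\tau$ is smooth and strictly decreasing, and $0.8<\tau(1)<0.825$.*

**Proposition 3.3.** *If $\alpha<1$, $\rho_\alpha(x)>0$ and $\rho_\alpha(2x)\ge\rho_\alpha(x)^2$, then $D(x,\alpha)<0$.*

In particular, the Jacobian changes sign as $\theta$ varies, for every $H\ge1/2$. Put $y_*=e^{-\tau(1)}$, so that $0.43<y_*<0.45$.

**Theorem 3.4.** *Let $0<y_1<1$.*

1. *If $y_1^2<y_2<y_1$, then (2.2) has exactly two solutions. One has $H<1/2$ and the other has $H>1/2$.*
2. *If $y_2=y_1^2$ and $y_1\ne y_*$, it has exactly two solutions, one of them with $H=1/2$.*
3. *If $y_1\ge y_*$, there is $\mu(y_1)\le y_1^2$ such that it has exactly two solutions for $\mu(y_1)<y_2<y_1$, one for $y_2=\mu(y_1)$, and none otherwise.*

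*When there are two solutions, both are regular and their Jacobians have opposite signs. The single solution in (3) is critical.*

*Proof.* By Lemma 2.1, the equation $\rho_\alpha(x)=y_1$ defines a smooth function $x(\alpha)$ on $(0,2)$, with $x'=xk(x)>0$. Put $\phi(\alpha)=\rho_\alpha(2x(\alpha))$. We must count the solutions of $\phi=y_2$.

We have $\phi(1)=y_1^2$, and $\phi(0+)=\phi(2-)=y_1$ by Lemma 2.2. Where $\phi>0$,
$$\phi'=M(2x)\big(k(2x)-k(x)\big).\tag{3.1}$$
On $[1,2)$, Proposition 3.2 shows that $\phi'$ has the sign of the strictly increasing function $x(\alpha)-\tau(\alpha)$. At a zero of $\phi'$ in this interval,
$$\phi''=P(2x)\,(\partial_\alpha D+x'\partial_xD)>0.\tag{3.2}$$
On $(0,1)$, Proposition 3.3 gives $\phi'<0$ wherever $\phi\ge y_1^2$. So the set $I=\{\alpha<1:\phi(\alpha)\ge y_1^2\}$ is an interval with left endpoint $0$, on which $\phi'<0$.

Suppose $y_1\ge y_*$, that is, $x(1)\le\tau(1)$. Then either $\phi'(1)<0$, or $\phi'(1)=0<\phi''(1)$. In both cases $\phi>y_1^2$ just to the left of $1$, so $I=(0,1)$. Hence $\phi'$ has exactly one zero in $(0,2)$, which lies in $[1,2)$, and changes from negative to positive there. Take $\mu(y_1)=\min\phi$.

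Suppose $y_1<y_*$. Then $\phi'>0$ on $[1,2)$, so $I=(0,\alpha_0]$ with $\alpha_0<1$. Each value in $[y_1^2,y_1)$ is taken once on $I$, once on $[1,2)$, and nowhere else.

These two descriptions give all the assertions. ∎

Let $\mathcal D$ be the set of parameters for which either $H\ge1/2$, or $\rho_\alpha(x)>0$ and $\rho_\alpha(2x)\ge\rho_\alpha(x)^2$. The two descriptions also give the following.

**Corollary 3.5.** *The set $\mathcal D$ contains every parameter whose lag-one correlation is at least $y_*$. Its critical points are those with $H\ge1/2$ and $\theta h=\tau(2H)$, and they have no twin. Every other point of $\mathcal D$ has exactly one twin in $\Theta$.*

For $H<1/2$ we have $1-\rho(u)\sim u^\alpha/\Gamma(\alpha+1)$ as $u\to0$, and $2^\alpha<2$. So Theorem 3.4(1) applies for all small $h$, and the twin has long memory. For $H>1/2$ we have $\rho\sim p$ at infinity. So it applies for all large $h$, and the twin is rough.

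**Remark 3.6.** Replace the lag $2h$ by $Nh$. Let $u_\alpha(y)$ solve $\rho_\alpha(u)=y$, and take $L=(\log N)/4.75$, $y_1=1-e^{-4L}$ and $y_2=e^{-L}$. The system becomes $L^{-1}\log\big(u_\alpha(y_2)/u_\alpha(y_1)\big)=4.75$. As $N\to\infty$, the left side tends to
$$\frac4\alpha+\frac{\mathbf 1_{\{\alpha>1\}}}{2-\alpha}.$$
At $\alpha=\frac12,\,1,\,1.01,\,\frac43,\,1.9$ this limit is alternately above and below $4.75$. So there are at least four solutions for large $N$.

## 4. Limit theorems

When $N_n=2$, write the solutions as $\tilde\vartheta_n^-$ and $\tilde\vartheta_n^+$, in increasing order of $H$.

**Theorem 4.1.** *Let the true parameter $\vartheta\in\mathcal D$ be regular. Almost surely $N_n=2$ for all large $n$, one solution converges to $\vartheta$, and the other converges to its twin. The consistent solution is $\tilde\vartheta_n^+$ if $H\ge1/2$ and $\theta h>\tau(2H)$, and is $\tilde\vartheta_n^-$ otherwise.*

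*Proof.* By the ergodic theorem, $\Upsilon_n\to f(\vartheta)$ almost surely [5, Theorem 3.1]. This limit has exactly two preimages, both regular. By Lemma 2.2, all preimages of nearby points are close to these two, so the inverse function theorem gives the count and the convergence. Finally, $\phi'$ is negative at the lower solution and positive at the upper one. ∎

At a critical parameter the behaviour is different. Fourth-root rates are familiar when a Jacobian degenerates [4, 9, 10]. The inputs specific to this model are (3.2) and the absence of any distant solution.

**Theorem 4.2.** *Let $1/2\le H<3/4$ and $\theta h=\tau(2H)$. Then*
$$\mathbb P(N_n=0)\to\tfrac12,\qquad \mathbb P(N_n=2)\to\tfrac12.$$
*There is a vector $w$, with positive $\theta$- and $H$-components, such that conditionally on $N_n=2$,*
$$n^{1/4}\big(\tilde\vartheta_n^--\vartheta,\ \tilde\vartheta_n^+-\vartheta\big)\xrightarrow{d}\sqrt{|\xi|}\,(-w,w),\qquad \xi\sim N(0,1).$$

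*Proof.* Write $\Upsilon_n=\hat v\,(1,\hat y_1,\hat y_2)$. Replacing $X$ by $Y$ changes $\Upsilon_n$ by $O_{\mathbb P}(1/n)$. The covariances of $(Y_{ih})$ are square summable, so Wick's formula gives $\Upsilon_n-f(\vartheta)=O_{\mathbb P}(n^{-1/2})$.

By Corollary 3.5 and Lemma 2.2, with probability tending to one all solutions lie in any given neighbourhood of $\vartheta$. By (3.2), the function $\phi$ built from $\hat y_1$ is strictly convex there. Its local minimizer $a(\hat y_1)$ and local minimum $\mu(\hat y_1)$ are smooth in $\hat y_1$. So $N_n$ is $2$ or $0$ according as $\delta_n=\hat y_2-\mu(\hat y_1)$ is positive or negative. In the first case Taylor's formula gives
$$\tilde\alpha_n^\pm=a(\hat y_1)\pm(1+o_{\mathbb P}(1))\sqrt{2\delta_n/\phi''(\alpha)}.\tag{4.1}$$

Up to $O_{\mathbb P}(1/n)$, $\delta_n$ is a centred quadratic form in $(Y_{ih})_{i\le2n+2}$. Its matrix $A_n$ satisfies $\|A_n\|\le C/n$. The lag-two entries give $\|A_n\|_{HS}^2\ge c/n$.

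The covariance matrix $\Sigma_n$ has norm $o(\sqrt n)$, by square summability. Its eigenvalues are bounded below, because the spectral density of $(Y_{ih})$ is the periodization of a density that is positive and continuous away from $0$. By Wick's formula, $n$ times the variance of the form converges to some $s^2$, and the lower bounds give $s>0$.

All eigenvalues of $\sqrt n\,\Sigma_n^{1/2}A_n\Sigma_n^{1/2}$ tend to zero uniformly. Lyapunov's theorem therefore gives $\sqrt n\,\delta_n\xrightarrow{d}s\xi$. Insert this in (4.1). The estimates of $\theta$ and $\sigma$ are smooth functions of $(\tilde\alpha_n^\pm,\hat y_1,\hat v)$, and $x'(\alpha)>0$. This gives the result. ∎

## Appendix A. Detailed computations

Let $g$ be the function $P$ at $\alpha=1$. By (2.3),
$$g(t)=\sum_{i\text{ odd}}\frac{t^i}{i!}\big(\psi(i+1)-\log t\big),\qquad g'(t)=\sum_{i\text{ even}}\frac{t^i}{i!}\big(\psi(i+1)-\log t\big),\tag{A.1}$$
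and $g''=g-1/t$. Put $\Pi=tg'/g$ and $\omega=-\Pi'$. All numerical values below come from Appendix C.

**Lemma A.1.** *On $(0,1.65]$, $g$ is concave, $\int_0^twg'(w)\,dw>0$, and*
$$\tfrac54+\Pi\le\big(\tfrac52+t\big)\omega,\qquad 2+\Pi\le\big(\tfrac92+t\big)\omega.$$

*Proof.* Since $\mathcal Lg''=2/t^3$, Lemma 2.3 gives $Z(g'')\le1$. As $g''$ is negative near $0$ and at $1.65$, $g$ is concave. The integral equals $tg-g'-\log t-\gamma$. It first increases, then decreases, and exceeds $0.01$ at $1.65$.

Put $W=\omega g^2=tg'^2-gg'+g-tg^2$. Then $W(0+)=0$ and $W'=R-2g^2$, where
$$R=\frac gt-g'=\frac1t\int_0^t\big(1-wg(w)\big)\,dw.$$
The function $tg$ increases: $g'>0$ up to $0.825$, and $g+tg'\ge0.57-0.26$ afterwards. So $R$ decreases, and $W$ is concave on $(0,0.825]$. It decreases on $[0.825,1.65]$, because
$$R(0.825)<0.76<2g(1.3)^2,\qquad R(1.3)<0.6<2g(1.65)^2.$$
Thus, on each interval of the table below, $W$ is at least the smaller of its endpoint values. In particular $W>0$, and $\Pi$ decreases from $\Pi(0+)=1$.

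On $(0,0.2]$, $W/t$ decreases, and $g^2/t$ increases since $\Pi>1/2$. So $\omega\ge\omega(0.2)$ there. On the other intervals we use $\omega\ge\min W/\max g^2$. The function $g$ is monotone on each of them except $[0.825,1.3]$, where its tangent at $0.825$ gives $g\le0.663$.

| interval | $\omega\ge$ | $(\frac54+\Pi)/(\frac52+t)\le$ |
|---|---|---|
| $(0,0.2]$ | 0.99 | 0.90 |
| $[0.2,0.3]$ | 0.669 | 0.659 |
| $[0.3,0.45]$ | 0.65 | 0.61 |
| $[0.45,0.825]$ | 0.63 | 0.53 |
| $[0.825,1.3]$ | 0.49 | 0.39 |
| $[1.3,1.65]$ | 0.41 | 0.27 |

This proves the first inequality. The second follows because $2\omega\ge3/4$. ∎

**Lemma A.2.** *Let $(\bar\alpha,d)$ be $(\frac54,\frac52)$ or $(2,\frac92)$. For $1<\alpha<\bar\alpha$ and $0<u\le1.65$,*
$$u\,\partial_u\partial_\alpha\log P\ge1+\frac{u}{\bar\alpha(u+d)}.$$

*Proof.* Let $\varepsilon=\alpha-1$. The Laplace transform of $P$ is $z^{-\varepsilon}$ times that of $g$, so
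$$P(u)=\frac{u^\varepsilon}{\Gamma(\varepsilon)}\int_0^1z^{\varepsilon-1}g(u(1-z))\,dz.$$
Give $z$ the density proportional to this integrand, and put $t=u(1-z)$. Then
$$u\,\partial_u\partial_\alpha\log P=1+\operatorname{Cov}(\log z,\Pi(t)).$$
Let $\zeta=z(\alpha+\Pi(t))$. Integrating over $(0,1)$ the derivatives of $z^\varepsilon(1-z)g(t)$ and of $z^\varepsilon(1-z)g(t)\log z$ gives
$$\mathbb E\zeta=\varepsilon,\qquad \operatorname{Cov}(\log z,\zeta)=\mathbb E(1-z).$$
By Lemma A.1, $d\zeta/dz=\alpha+\Pi+(u-t)\omega\le(u+d)\omega$, while $d\Pi(t)/dz=u\omega$. So $\Pi(t)-\frac{u}{u+d}\zeta$ increases in $z$, and Chebyshev's inequality gives
$$\operatorname{Cov}(\log z,\Pi(t))\ge\frac{u}{u+d}\,\mathbb E(1-z).$$

Finally, $tg'(t)$ is negative for $z<z_0$ and positive for $z>z_0$, for some $z_0\in[0,1)$. Hence
$$\int_0^1z^\varepsilon tg'(t)\,dz\ge z_0^\varepsilon\int_0^1tg'(t)\,dz\ge0.$$
This says $\mathbb E[z\Pi(t)]\ge0$. So $\alpha\mathbb Ez\le\varepsilon$, that is, $\mathbb E(1-z)\ge1/\alpha$. ∎

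**Lemma A.3.** *For $1<\alpha<2$ and $u>0$, we have $u\,\partial_u\partial_\alpha\log M\le e^uj_0(u)$.*

*Proof.* Let $\varepsilon=\alpha-1$, $j=j_\varepsilon(u)$, $b=\sinh(u)/u$ and $K=\sum_{i\ge0}u^{2i}/\big((2i+1)!\,(2i+\varepsilon)\big)$. By (2.4)–(2.6),
$$u\,\partial_u\log M=1-u+\frac{e^u}{K/j+b}.$$
Termwise, $1\le\varepsilon K\le b$ and $-\partial_\varepsilon K\le K/\varepsilon$. Since $z+z'-2\le zz'-1$ for $z,z'\ge1$,
$$j^2\ge\int_1^\infty\!\!\int_1^\infty e^{-u(zz'-1)}(zz')^{\varepsilon-2}dz\,dz'=\partial_\varepsilon j.$$
Therefore
$$\partial_\varepsilon\frac{e^u}{K/j+b}\le\frac{e^u(K/j)(1/\varepsilon+j)}{K^2(1/j+\varepsilon)^2}\le\frac{e^u}{1/j+\varepsilon}.$$
The inequality $\partial_\varepsilon j\le j^2$ also shows that $1/j+\varepsilon$ increases in $\varepsilon$. It is therefore at least $1/j_0$. ∎

**Lemma A.4.** *Let $\alpha<1$. Then $k(u)\le4$ in each of the following cases:*

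*(a) $1\le u\le2$ and $\rho(u)\ge0$;*

*(b) $u\le1$ and $\rho(u)=0$.*

*Proof.* Put $\beta=1-\alpha$ and $s=u^\alpha/\Gamma(\alpha+1)$. By (2.4) and (2.7), $e^uP=sU$ and $e^uM=\alpha sB$, where
$$U=(1+\alpha c_\alpha)A-\beta\,\partial_\alpha(\alpha c_\alpha),\qquad A=1+\beta\big(\psi(\alpha+1)-\log u\big),\qquad B=(1+\beta)(1-\beta c_{-\beta}).$$
By (2.6), also $e^uM=ue^u\rho+\alpha\beta s\,e^uj_\alpha$. So $B\ge\beta e^uj_0$ when $\rho\ge0$.

(a) We first show $B\ge0.7$, using the convexity of $c_a(u)$ in each variable.

- If $u\le1.3$, then $c_{-\beta}\le0.643$ and $B\ge0.71$.
- If $\beta\le0.54$, then $c_{-\beta}\le0.872+0.246\beta\le1.005$ and $B\ge0.704$.
- Otherwise $B\ge0.54\,e^{1.3}j_0(1.3)>0.7$. Here we use that $e^uj_0$ is convex and equals $1$ at $0$, so it increases beyond $1.3$.

Next, $\frac12\le c_\alpha\le1$. The upper bound follows from convexity. For the lower bound, $c_\alpha\ge c_0-\Sigma/3$, where $\Sigma$ is the series in the definition of $c_0$. This minorant is convex in $u$. At $u=1$ it exceeds $0.53$, and its derivative there is $ej_0(1)-1-(\sinh1-1)/3>0$.

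Termwise, $\partial_\alpha(\alpha c_\alpha)\ge(1-\alpha/2)c_\alpha$. Concavity of $\psi$ gives $A\le1+\beta(1.65\alpha-0.57)$. Hence
$$U\le0.43+2.22\alpha-1.65\alpha^2+c_\alpha\big(-1+1.93\alpha+1.72\alpha^2-1.65\alpha^3\big).$$
This bound is affine in $c_\alpha$. At $c_\alpha=\frac12$ and $c_\alpha=1$, it exceeds $2.8\alpha$ by at most
$$-0.07+0.385\alpha-0.79\alpha^2\qquad\text{and}\qquad-0.57+1.42\alpha-1.65\alpha^3,$$
respectively. Both are negative on $[0,1]$. So $k=U/(\alpha B)\le2.8/0.7=4$.

(b) $B$ is concave in $u$, with $B(0+)=1$ and $B(1)\ge(1+\beta)(1-0.56\beta)\ge0.88$. Also $\cosh u=S_\alpha\le s\cosh u$, so $s\ge1$. Thus $M\ge0.88\,\alpha/e$.

Let $\lambda(a)=\log S_a(u)$. Then $\lambda(0)=\lambda(\alpha)$. Since $\Gamma(a+1)S_a$ is a sum of log-convex functions of $a$, we have $\lambda''\ge-\psi'(1)=-\pi^2/6$. Taylor's formula gives $-\lambda'(\alpha)\le\pi^2\alpha/12$. So $P=-S_\alpha\lambda'(\alpha)\le\pi^2\alpha\cosh(1)/12$, and $k\le3.45/0.88<4$. ∎

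## Appendix B. Sign of the Jacobian

For a constant $\kappa$, let $T=P-\kappa M$. Then $T(0+)=0$, and (2.4) gives
$$\mathcal LT=\partial_\alpha p+\kappa\alpha p-2\kappa\rho.\tag{B.1}$$
By (2.3), $k(u)\sim\alpha^{-1}\log(1/u)$ as $u\to0$. So $T>0$ near $0$.

**Proof of Proposition 3.2.** We also have $k\to\infty$ at infinity. Indeed, (2.4) and (2.5) give $P\sim p\log u$ and $M\sim(2-\alpha)p$ for $\alpha>1$, while $P\sim1/u$ and $M=ue^{-u}$ for $\alpha=1$.

For $\alpha=1$, $\mathcal L^2T=1/u-2/u^3$. For $\alpha>1$,
$$\mathcal L^2T=p\,\big[\log u+C_1-(2-\alpha)(3-\alpha)u^{-2}(\log u+C_2)\big]$$
with constants $C_1,C_2$. The bracket has at most three zeros, since its second derivative in $\log u$ has at most one. It is positive at both ends, so it has at most two.

Lemma 2.3, applied twice, gives $Z(T)\le3$. As $T$ is positive at both ends, $Z(T)\le2$. This holds for every $\kappa$, so $k'$ vanishes at only one point, the minimum of $k$. Hence $D(\cdot,\alpha)$ has exactly one zero $\tau(\alpha)$, and $\partial_xD>0$ there. The implicit function theorem makes $\tau$ smooth. The values of $k$ in Appendix C give
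$$0.8<\tau(1)<0.825,\qquad \tau(5/4)<0.65.\tag{B.2}$$

Integrate Lemmas A.2 and A.3 against $du/u$ over $[x,2x]$. For $x\le0.825$ and $1<\alpha<\bar\alpha$ this gives
$$\partial_\alpha D\ge\log2+\frac1{\bar\alpha}\log\frac{2x+d}{x+d}-\int_1^2e^{xw}j_0(xw)\frac{dw}{w}.\tag{B.3}$$
By continuity the bound extends to $\alpha=1$ and $\alpha=5/4$. The right side is concave in $x$ and vanishes at $0$. By (C.1), the integral equals $e^xg'(x)-e^{2x}g'(2x)$. So the right side exceeds

- $0.177-0.165$ when $(\bar\alpha,d,x)=(\frac54,\frac52,0.825)$;
- $0.059-0.052$ when $(\bar\alpha,d,x)=(2,\frac92,0.65)$.

Thus $\partial_\alpha D>0$ on $(0,0.825]\times[1,\frac54]$ and on $(0,0.65]\times[\frac54,2)$. In these rectangles $\tau'=-\partial_\alpha D/\partial_xD<0$. By (B.2), the graph of $\tau$ starts in each rectangle at its smallest value of $\alpha$, and so it remains there. ∎

**Proof of Proposition 3.3.** Put $\beta=1-\alpha$, $y_i=\rho(ix)$ and $\kappa=k(x)>0$. Suppose, for a contradiction, that $k(2x)\ge\kappa$.

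*Step 1: $\kappa>4$.* Let $z=e^{-x}$, so that $y_1<z$. Substituting $t=xy$ in the second form of (2.5) gives
$$y_2-zy_1=(y_1-z)Q,\qquad\text{hence}\qquad y_2-y_1^2=(y_1-z)(Q-y_1).\tag{B.4}$$
Here $Q=\mathbb Ee^{-t}$, and $t>0$ has density proportional to
$$t^\beta\,\frac{e^{-t}-e^{-x}}{x^2-t^2}=\frac{t^\beta}{x+t}\int_0^1e^{-wx-(1-w)t}dw.$$
The hypothesis gives $Q\le y_1$. Differentiate (B.4) in $\alpha$ along the curve on which $y_1$ is constant, where $x'=\kappa x$. By (3.1),
$$0\le\phi'=\kappa xz(Q-y_1)+(y_1-z)Q'.$$
So $Q'\le0$. On the other hand, $Q'=\operatorname{Cov}(e^{-t},\Lambda(t))$ with
$$\Lambda(t)=-\log t-\frac{\kappa x}{x+t}-\kappa x\,m(t),$$
where $m(t)$ is the mean of $w\in[0,1]$ under the weight $e^{w(t-x)}$. Since $m'>0$,
$$t\Lambda'(t)<-1+\frac{\kappa xt}{(x+t)^2}\le-1+\frac\kappa4.$$
If $\kappa\le4$, then $\Lambda$ is strictly decreasing and $Q'>0$. Hence $\kappa>4$.

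*Step 2: $2x<1$.* We have $G(2x,w)-zG(x,w)=G(x,w-x)\mathbf 1_{\{w>x\}}$. So the first form of (2.5) gives $Q=\mathbb E(1+1/w)^{\alpha-2}$, where $w$ has density proportional to $G(x,xw)w^{\alpha-2}$.

On $(0,1)$ this density is $w^{\alpha-1}$ times an increasing function. So $w$ stochastically dominates the law $\alpha w^{\alpha-1}dw$ on $(0,1)$, and
$$Q\ge\alpha\int_0^1w(1+w)^{\alpha-2}dw\ge\alpha\big(\log2-\tfrac12\big)>\alpha e^{-2}.$$
For $x\ge1$, (2.7) gives $y_1\le\alpha e^{-x}$. Since $Q\le y_1$, we get $x<2$. By Step 1 and Lemma A.4(a), neither $x$ nor $2x$ lies in $[1,2]$. Therefore $2x<1$.

*Step 3: the contradiction.* Let $u_1=\min(1,z_\alpha)>2x$. By Lemma A.4, $T(u_1)<0$. Also $T>0$ near $0$, $T(x)=0$ and $T(2x)\ge0$. So $T$ has three zeros $t_1\le t_2\le t_3$ in $(0,u_1)$.

Put $r=\rho/|p|$. By (B.1),
$$\chi:=\frac{\mathcal LT}{|p|}=\psi(\alpha-1)-\kappa\alpha-\log u-2\kappa r.$$
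Apply Rolle's theorem, as in Lemma 2.3, to the zeros $0,t_1,t_2,t_3$. It shows that $\chi$ has two zeros in $(0,t_3]$, the larger one $u_3$ satisfying $u_3\ge t_1$. So $\chi'(u_2)=0$ for some $u_2\le u_3$, and then $r'(u_2)<0$.

By (2.3), $P\ge S_\alpha\,(\psi(\alpha+1)-\log u)$. By (2.3) and (2.4),
$$\alpha S_\alpha-M=2\int_0^u\sinh(u-w)\rho(w)\,dw\ge0\qquad(u\le z_\alpha).$$
Hence $\kappa\alpha=\alpha k(t_1)\ge\psi(\alpha+1)-\log t_1$. Inserting this in $\chi(u_3)=0$ gives
$$0<8r(u_3)<2\kappa r(u_3)\le\psi(\alpha-1)-\psi(\alpha+1)=\frac1\beta-\frac1\alpha.$$
So $\alpha>1/2$ and $\beta r(u_3)<(1-2\beta)/4$.

Since $ac_a$ increases in $a$, we have $(1+\alpha c_\alpha(1))/\Gamma(\alpha+1)\le1.13\,(1+c_1(1))<2$. Then (2.7) gives
$$\beta r(1)=\Gamma(\alpha)\rho(1)\ge(1-2\beta)/e>\beta r(u_3).$$
Thus $z_\alpha>1$, and $r$ has a local minimum in $(u_2,1)$, with some value $\nu>0$. As $r$ vanishes at $0$ and at $z_\alpha$, the function $\rho+\nu p=|p|(r-\nu)$ has at least four zeros.

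But $\mathcal L(\rho+\nu p)=(1+\nu)p-\nu p''$ has at most one zero. This contradicts Lemma 2.3. ∎

## Appendix C. Numerical values

The following values are sums of the series (A.1), correct to within one unit in the last digit. For $t\le2$, the terms with $i\ge14$ contribute less than $10^{-6}$.

| $t$ | $g$ | $g'$ | $\Pi$ | $W$ |
|---|---|---|---|---|
| 0.2 | 0.41027 | 1.08307 | 0.5280 | 0.1669 |
| 0.3 | 0.49916 | 0.72338 | 0.4348 | 0.2203 |
| 0.45 | 0.58117 | 0.39954 | 0.3094 | 0.2688 |
| 0.65 | 0.63412 | 0.15416 | | |
| 0.825 | 0.64922 | 0.02836 | 0.0360 | 0.2837 |
| 1 | 0.64676 | −0.05041 | | |
| 1.3 | 0.61934 | −0.12233 | −0.2568 | 0.2159 |
| 1.65 | 0.57013 | −0.15228 | −0.4407 | 0.1589 |
| 2 | 0.51591 | −0.15458 | | |

By (2.4), $\partial_a\rho_a$ equals $g,g',g''$ at $a=1,0,-1$. So (2.6) and (2.7) give
$$c_1=\frac{e^ug}{u}-1,\qquad c_0=1-\gamma-\log u-e^ug',\qquad c_{-1}=1-\frac{e^u(1-ug)}2,$$
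$$e^uj_0=1+uc_0'=-u\,(e^ug')'=e^u\big(1-u(g+g')\big).\tag{C.1}$$

| $u$ | $c_{-1}$ | $c_0$ | $c_1$ | $e^uj_0$ |
|---|---|---|---|---|
| 1 | 0.5199 | 0.5598 | 0.7581 | 1.0972 |
| 1.3 | 0.6425 | 0.6093 | | 1.2985 |
| 2 | 1.1175 | 0.8718 | 0.9060 | |

Finally, differentiating (2.3) term by term gives the values used in (B.2).

| $\alpha$ | $x$ | $k(x)$ | $k(2x)$ |
|---|---|---|---|
| 1 | 0.8 | 1.8036 | 1.7883 |
| 1 | 0.825 | 1.7957 | 1.7992 |
| 5/4 | 0.65 | 1.9616 | 1.9709 |
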